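\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=27mm, bottom=27mm, left=22mm, right=22mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\bfone}{\boldsymbol 1}
\newcommand{\bfzero}{\boldsymbol 0}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{Short proofs that the probabilistic bound for perfect hashing is not sharp for nonbinary alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

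\begin{abstract}
Let $R_q$ be the largest asymptotic rate of perfect $q$-hash codes, and let $B_q=-\log_2(1-q!/q^q)/(q-1)$ be the probabilistic lower bound. Li and Shi recently proved that $R_q>B_q$, with an explicit gap, for every $q\ge3$, and that $R_q\ge B_q+\exp(-(2+\eta)q)$ for each fixed $\eta>0$ and all large $q$. We give short elementary proofs of both theorems, and we sharpen the second to $R_q\ge B_q+cq^{-2}e^{-2q}$ for all $q\ge3$, with an absolute constant $c>0$. In the first proof, words are weighted by a cosine of their sum modulo $q$. In the second, the bits of a binary simplex code are replaced by random symbols. An estimate for binomial coefficients then does the work that previously required Eberhard's count of additive triples of bijections and an entropy bound for hypergraph matchings.
\end{abstract}

\section{Introduction}

Fix an alphabet $\cA$ of size $q\ge2$. A coordinate \emph{separates} $q$ words over $\cA$ if their symbols in that coordinate are pairwise different. A set $C\subseteq\cA^N$ is a \emph{perfect $q$-hash code} if any $q$ of its words are separated by some coordinate. Writing $M(N,q)$ for the maximum size of such a code, we are interested in
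\[ R_q=\limsup_{N\to\infty}\frac{\log_2M(N,q)}{N}.\]

\subsection{Earlier bounds and the theorems of Li and Shi}

Put $p_q=q!/q^q$ and $B_q=-\log_2(1-p_q)/(q-1)$. The classical estimates
\[ B_q\le R_q\le qp_q\]
go back to Fredman and Koml\'os \cite{FK1984}; see also K\"orner \cite{Korner1986}. The lower bound comes from uniform sampling followed by deletion. K\"orner and Marton \cite{KM1988} improved it for $q=3$ by concatenation. Their ternary bound has lately been improved in turn by Yuan and Zhu \cite{YZ2026}, Bhandari and Khetan \cite{BK2026}, and Sun and Ge \cite{SG2026}, whose constructions concern the separation of three words.

Xing and Yuan \cite{XY2023} observed that the inner code of a concatenation need not be a hash code. They obtained $R_q>B_q$ for several small $q$ and for all large $q$, in the latter case with a gap of order $p_q^3=\exp(-3q+O(\ln q))$, and they conjectured that strict inequality holds for every $q\ge3$. Li and Shi \cite[Theorems 1.1 and 1.2]{LS2026} confirmed this and raised the gap to $\exp(-2q-o(q))$. The purpose of this note is to simplify the proofs of these two theorems.

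\subsection{Main results}

The first statement is \cite[Theorem 1.1]{LS2026}.

\begin{theorem}[Li--Shi]\label{thm:allq}
If $q\ge3$, then
\begin{equation}\label{eq:allq}
R_q\ge-\frac{\log_2\bigl((1-p_q)^{2q+1}-p_q^{2q+1}\bigr)}{(2q+1)(q-1)}>B_q,
\end{equation}
whereas $R_2=B_2=1$. Thus $q=2$ is the only alphabet size with $R_q=B_q$.
\end{theorem}

The proof in \cite{LS2026} selects a prime power $s\ge3$ dividing $q$ and imposes a parity check on an $\F_s$-component of the alphabet. Inclusion--exclusion leads to the return probability of a random walk on $\F_s^q$, which is estimated using characters and Parseval's identity. We keep the underlying idea of Li and Shi, that in a long parity check of odd length the constant frequencies produce a gain. However, we replace the check by a cosine weight on $\Z/q\Z$. One formula then serves for all $q\ge3$, and no divisor, finite field, random walk or second-moment identity is needed. The failure probability is found by multiplying out a product, and the error terms are bounded by a determinant identity and a transposition.

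The second statement contains \cite[Theorem 1.2]{LS2026}, which is its last sentence.

\begin{theorem}\label{thm:exponential}
There is an absolute constant $c>0$ such that
\begin{equation}\label{eq:exponential}
R_q\ge B_q+cq^{-2}e^{-2q}\qquad\text{for all }q\ge3.
\end{equation}
In particular, for each $\eta>0$ we have $R_q\ge B_q+\exp(-(2+\eta)q)$ for all $q\ge q_0(\eta)$, and $\liminf_{q\to\infty}q^{-1}\ln(R_q-B_q)\ge-2$.
\end{theorem}

Here the saving is larger. Li and Shi use a simplex code of exponential length over $\F_s$, again with $s\mid q$, and obtain their gain from collinear triples of coordinates. They evaluate these triples by Eberhard's theorem on additive triples of bijections \cite{Eberhard2017}, which extends work of Eberhard, Manners and Mrazovi\'c \cite{EMM2019}. For larger sets of coordinates they develop a quantitative form of Luria's entropy bound \cite{Luria2017}, and they apply a Bonferroni inequality whose order depends on $\eta$.

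We take from \cite{LS2026} the use of a long simplex code, of its collinear triples, and of a count of dependent sets. The new point is that the code can be binary for every large $q$, odd or even, provided that each bit is converted into a symbol at random. The contribution of a triple then reduces to a ratio of binomial coefficients. Moreover, whatever its bits are, a coordinate separates with probability $O(\sqrt q\,p_q)$, so a trivial bound disposes of all larger sets at once. None of the three tools just mentioned is required.

Section~\ref{sec:prelim} contains the deletion argument common to both proofs. Theorems~\ref{thm:allq} and~\ref{thm:exponential} are proved in Sections~\ref{sec:allq} and~\ref{sec:simplex}, and Section~\ref{sec:remarks} comments on what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $p=p_q$ and $t=t_q=p_q/(1-p_q)$, and $|x|$ denotes the number of nonzero entries of a vector $x$. The only asymptotic input is Stirling's formula, which gives $t_q\sim p_q\sim\sqrt{2\pi q}\,e^{-q}$ and
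\begin{equation}\label{eq:binomial}
\binom nk=(1+o(1))\,2^n\sqrt{\frac2{\pi n}}\qquad\text{as $n\to\infty$ with }k=\frac n2+O(1).
\end{equation}

\begin{definition}
For a probability distribution $\mu$ on $\cA^\ell$, the \emph{failure probability} $F(\mu)$ is the probability that $q$ independent samples from $\mu$ have no separating coordinate.
\end{definition}

The next lemma is the concatenation inequality of Xing and Yuan \cite[Lemma 2.3]{XY2023}, with a distribution in place of the inner code. For $q=3$, the version for distributions appears in \cite[Lemma 2.3]{BK2026}.

\begin{lemma}\label{lem:concatenation}
If a distribution $\mu$ on $\cA^\ell$ satisfies $F(\mu)\le(1-p)^\ell(1-\gamma)$ with $\gamma\ge0$, then $\gamma<1$ and
\[ R_q\ge B_q-\frac{\log_2(1-\gamma)}{\ell(q-1)}\ge B_q+\frac{\gamma}{\ell q}.\]
\end{lemma}

\begin{proof}
Let $F=F(\mu)<1$. All samples may coincide, so $F>0$ and $\gamma<1$. For large $k$, take $m=\lfloor F^{-k/(q-1)}\rfloor$ independent words, each made of $k$ independent blocks drawn from $\mu$. The expected number of $q$-sets of indices whose words are not separated is $\binom mqF^k\le m/2$. Fix an outcome with at most $m/2$ such sets and delete one index from each. At least $m/2\ge q$ words remain. Any $q$ of them are separated, so in particular they are distinct. Hence $M(k\ell,q)\ge m/2$, and letting $k\to\infty$ gives $R_q\ge-\log_2F/(\ell(q-1))$. It remains to insert the bound on $F$ and to use $-\log_2(1-\gamma)\ge\gamma$.
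\end{proof}

\section{Proof of Theorem~\ref{thm:allq}}\label{sec:allq}

In this section $\cA=\Z/q\Z$ and $\omega=e^{2\pi\mathrm i/q}$. Let $\Pi\subseteq\cA^q$ consist of the $q!$ rearrangements of $(0,1,\ldots,q-1)$, and put
\[ \lambda_u=\frac1{q!}\sum_{\tau\in\Pi}\omega^{u\cdot\tau}\qquad(u\in\cA^q).\]

\subsection{An estimate for sums over permutations}

\begin{lemma}\label{lem:half}
Let $u\in\cA^q$. If $\sum_iu_i\ne0$, then $\lambda_u=0$. If $u$ is not constant, then $|\lambda_u|\le1/2$.
\end{lemma}

\begin{proof}
Let $\sgn(x)$ be the sign of the rearrangement $x$ if $x\in\Pi$, and zero otherwise. The Vandermonde determinant $D=\det(\omega^{jk})_{0\le j,k<q}$ is nonzero, and every $x\in\cA^q$ satisfies
\[ \sum_{\tau\in\Pi}\sgn(\tau)\,\omega^{x\cdot\tau}=\det(\omega^{x_ik})_{i,k}=D\sgn(x).\]
Using this twice, we get
\begin{equation}\label{eq:muir}
D\sum_{\sigma\in\Pi}\sgn(\sigma)\sgn(\sigma+u)
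=\sum_{\tau\in\Pi}\sgn(\tau)\,\omega^{u\cdot\tau}\sum_{\sigma\in\Pi}\sgn(\sigma)\,\omega^{\sigma\cdot\tau}
=D\,q!\,\lambda_u.
\end{equation}
Thus $|\lambda_u|$ is at most the proportion of $\sigma\in\Pi$ with $\sigma+u\in\Pi$. All members of $\Pi$ have the same sum, which proves the first assertion.

If $u_i\ne u_j$, pair each $\sigma$ with the vector $\sigma'$ obtained by exchanging its entries $i$ and $j$. If $\sigma+u\in\Pi$, then the symbol $\sigma_i+u_i$ is missing from $\sigma'+u$, because the two new entries are $\sigma_j+u_i$ and $\sigma_i+u_j$. So at most one member of each pair is counted.
\end{proof}

\subsection{A cosine weight}

\begin{proof}[Proof of Theorem~\ref{thm:allq}]
Every binary code is a perfect $2$-hash code and $p_2=1/2$, so $R_2=B_2=1$.

Let $q\ge3$, $\ell=2q-1$ and $\zeta=e^{\pi\mathrm i(q-1)/q}$. The numbers
\[ \mu(x)=q^{-\ell}\bigl(1+\re(\zeta\omega^{x_1+\cdots+x_\ell})\bigr)\qquad(x\in\cA^\ell)\]
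are nonnegative and sum to one. The probability $F(\mu)$ is a sum over the $q\times\ell$ matrices with no column in $\Pi$, each weighted by the product of $\mu$ over its rows. In every row we substitute $1+\re z=1+\frac12z+\frac12z^{-1}$, valid on the unit circle, and multiply out. Each resulting term factors over the columns, so
\begin{equation}\label{eq:expansion}
F(\mu)=\sum_{u\in\{-1,0,1\}^q}2^{-|u|}\zeta^{u_1+\cdots+u_q}
\Bigl(q^{-q}\sum_{y\in\cA^q\setminus\Pi}\omega^{u\cdot y}\Bigr)^{\ell}.
\end{equation}
The bracket is $1-p$ for $u=\bfzero$. For other $u$ it is $-p\lambda_u$, since the sum over all $y\in\cA^q$ vanishes. As $\ell$ is odd,
\[ F(\mu)=(1-p)^\ell(1-t^\ell S),\qquad\text{where}\quad
S=\sum_{u\ne\bfzero}2^{-|u|}\zeta^{u_1+\cdots+u_q}\lambda_u^\ell\]
is necessarily real.

We have $\lambda_{\pm\bfone}=(-1)^{q-1}=\zeta^{\pm q}$, so each of $u=\pm\bfone$ contributes $2^{-q}$ to $S$. Because $q\ge3$, the values $-1,0,1$ are distinct modulo $q$, and the remaining vectors $u$ are nonconstant in $\cA^q$. By Lemma~\ref{lem:half}, they have $|\lambda_u|\le1/2$, and for given $u_1,\ldots,u_{q-1}$ at most one value of $u_q$ gives $\lambda_u\ne0$. The weights $2^{-|u|}$ of the nonvanishing terms therefore total at most $(1+\frac12+\frac12)^{q-1}$. Hence
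\[ S\ge2\cdot2^{-q}-2^{q-1}\cdot2^{-\ell}=2^{-q}.\]

Finally, $t_q^2\le2^{-q}$. Indeed, $t_3=2/7$, and $t_{q+1}/t_q\le p_{q+1}/p_q=(1+1/q)^{-q}\le1/2$. Thus $t^\ell S\ge t^{2q+1}$, and Lemma~\ref{lem:concatenation}, together with $\ell<2q+1$, yields
\[ R_q\ge B_q-\frac{\log_2(1-t^{2q+1})}{(2q+1)(q-1)}>B_q.\]
Since $t=p/(1-p)$, this is \eqref{eq:allq}.
\end{proof}

\begin{remark}
Identity \eqref{eq:muir} is classical. It is a case of Muir's formula for the product of a permanent and a determinant \cite{Muir1882}, and it also follows by comparing coefficients in the factorization of a circulant determinant; compare \cite[Section 2]{LWW2004}. An expansion of the same kind as \eqref{eq:expansion} is used by Yuan and Zhu \cite[Lemma 3.1]{YZ2026}, for three words subject to a parity constraint.
\end{remark}

\section{Proof of Theorem~\ref{thm:exponential}}\label{sec:simplex}

Until the last step of the proof, $q$ is assumed to be large. We first describe how to turn a bit into a random symbol, and then apply this rule to the binary simplex code.

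\subsection{Random lifts and triple correlations}

Write $q=4a+3b$ with integers $a\ge0$ and $0\le b\le3$. Attach to each symbol $y\in\cA$ a coin that shows the bit $z$ with probability $P_y(z)$, where
\[ P_y(1)=\begin{cases}
0&\text{for $2a+b$ symbols},\\
1&\text{for $2a$ symbols},\\
3/4&\text{for $2b$ symbols}.
\end{cases}\]
Then $\sum_yP_y(z)=q/2$ for both values of $z$. We may therefore define a \emph{lift} of the bit $z$ to be a random symbol that equals $y$ with probability $2P_y(z)/q$.

Let $V\in\F_2^q$ be obtained by listing the symbols in uniformly random order and tossing their coins independently. Put $f(x)=2^q\,\Prb(V=x)$ and $g=f-1$, so that $g$ has mean zero on $\F_2^q$. Independent lifts of the entries of $x\in\F_2^q$ are pairwise different with probability
\begin{equation}\label{eq:lift}
\sum_{(y_1,\ldots,y_q)}\ \prod_{i=1}^q\frac{2P_{y_i}(x_i)}q=\frac{2^qq!}{q^q}\,\Prb(V=x)=pf(x),
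\end{equation}
where the sum runs over the orderings of $\cA$. For independent uniform $X,Y\in\F_2^q$, set
\[ K=\max_x|g(x)|\qquad\text{and}\qquad\kappa=\E\bigl[g(X)g(Y)g(X+Y)\bigr].\]

\begin{lemma}\label{lem:triple}
As $q\to\infty$, we have $K=O(\sqrt q)$ and $\kappa=64^{-b}+o(1)$.
\end{lemma}

\begin{proof}
The weight $|V|$ is $2a$ plus a binomial variable with parameters $2b$ and $3/4$. Hence it lies within $5$ of $q/2$, and $\E(-1)^{|V|}=(-1/2)^{2b}=4^{-b}$. Given its weight, $V$ is uniformly distributed. The bound on $K$ now follows from \eqref{eq:binomial}.

Let $V_1,V_2,V_3$ be independent copies of $V$. Since $X$, $Y$ and $X+Y$ are uniform and pairwise independent,
\[ 1+\kappa=\E\bigl[f(X)f(Y)f(X+Y)\bigr]=2^q\,\Prb(V_1+V_2=V_3).\]
Condition on the weights $k_j=|V_j|$. If $k_1+k_2+k_3$ is odd, then $V_1+V_2\ne V_3$. If it is even, then $|V_1+V_2|=k_3$ exactly when the supports of $V_1$ and $V_2$ share $h=(k_1+k_2-k_3)/2=q/4+O(1)$ positions. By \eqref{eq:binomial}, the conditional probability of $V_1+V_2=V_3$ is then
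\[ \frac{\binom{k_1}{h}\binom{q-k_1}{k_2-h}}{\binom q{k_2}\binom q{k_3}}
=(1+o(1))\,\frac{2^q\cdot4/(\pi q)}{4^q\cdot2/(\pi q)}=(2+o(1))\,2^{-q},\]
uniformly over the boundedly many possible weights. The sum of the three weights is even with probability $(1+4^{-3b})/2$. Therefore $1+\kappa=1+64^{-b}+o(1)$.
\end{proof}

\subsection{Dependent sets in the binary simplex code}

Let $d\ge1$ and $\ell=2^d-1$, and index the coordinates by the nonzero vectors $v\in\F_2^d$. Define a distribution $\mu_d$ on $\cA^\ell$ by choosing $m\in\F_2^d$ uniformly and then lifting the $\ell$ bits $m\cdot v$ independently.

\begin{lemma}\label{lem:simplex}
If $\ell tK\le1$, then
\[ F(\mu_d)\le(1-p)^\ell\Bigl(1-\frac{\ell(\ell-1)}6\,\kappa t^3+3\ell^3t^4K^4\Bigr).\]
\end{lemma}

\begin{proof}
Let $A$ be the uniform $q\times d$ binary matrix whose rows are the vectors $m$ of the $q$ samples. Given $A$, the coordinates separate independently, and by \eqref{eq:lift} the coordinate $v$ fails to do so with probability $1-pf(Av)=(1-p)(1-tg(Av))$. Consequently,
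\[ \frac{F(\mu_d)}{(1-p)^\ell}=\E\prod_{v\ne0}\bigl(1-tg(Av)\bigr)
=\sum_{J\subseteq\F_2^d\setminus\{0\}}\E\prod_{v\in J}\bigl(-tg(Av)\bigr).\]
The empty set contributes $1$. A nonempty linearly independent set $J$ contributes $0$, since the vectors $Av$ with $v\in J$ are independent and uniform. The dependent sets with at most three elements are the $\ell(\ell-1)/6$ triples $\{v,w,v+w\}$, and each contributes $-\kappa t^3$.

A dependent set of size $k+1$ consists of $k$ vectors and one more vector in their span. There are at most $\binom\ell k2^k$ such sets, and each contributes at most $(tK)^{k+1}$. Since $\ell tK\le1$, the sets with four or more elements contribute at most
\[ tK\sum_{k\ge3}\frac{(2\ell tK)^k}{k!}\le(e^2-5)\,\ell^3t^4K^4\le3\ell^3t^4K^4.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponential}]
By Lemma~\ref{lem:triple}, for large $q$ we have $\kappa\ge2^{-19}$ and $K^4=O(q^2)$. As $t$ is exponentially small, $L=\kappa/(30tK^4)$ tends to infinity. Take the largest $d$ for which $\ell=2^d-1\le L$. Then $\ell\ge L/3$, and $\ell\ge7$ for large $q$, so that $\ell(\ell-1)/6\ge\ell^2/7$. Moreover, $\ell tK\le1$ because $\kappa\le K^3$. By Lemma~\ref{lem:simplex},
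\[ \frac{F(\mu_d)}{(1-p)^\ell}\le1-\Bigl(\frac17-\frac1{10}\Bigr)\kappa\ell^2t^3\le1-\frac{\kappa\ell^2t^3}{24}.\]
Lemma~\ref{lem:concatenation} now gives
\[ R_q-B_q\ge\frac{\kappa\ell t^3}{24q}\ge\frac{\kappa^2}{2160K^4}\cdot\frac{t^2}q.\]
Since $t^2/q\sim2\pi e^{-2q}$, this proves \eqref{eq:exponential} for all large $q$. For the finitely many other $q\ge3$, Theorem~\ref{thm:allq} shows that \eqref{eq:exponential} holds after $c$ is decreased. The last sentence of the theorem follows because, for each $\eta>0$, we have $cq^{-2}\ge e^{-\eta q}$ once $q$ is large.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

Li and Shi \cite[Section 8]{LS2026} point out that an effective threshold $q_0(\eta)$ in their argument would need a quantitative version of Eberhard's theorem. All error terms in Section~\ref{sec:simplex} come from Stirling's formula, so $c$ and $q_0(\eta)$ in Theorem~\ref{thm:exponential} are effectively computable. We have not tried to optimize them or the power of $q$.

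The other results of \cite{LS2026}, on the leading constants given by particular inner codes and on the limitations of short inner codes, are not treated here. Our argument also leaves the exponent $-2$ unchanged, and so it does not answer the following question.

\begin{problem}[Li--Shi {\cite[Section 8]{LS2026}}]
Is there a $\delta>0$ such that $R_q-B_q\ge e^{-(2-\delta)q}$ for all large $q$?
\end{problem}

\end{document}
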